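\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\da}{\mathtt{DA}}
\newcommand{\rk}{\textup{rk}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}

\title{The Cost of Setwise Minimal Instability Vanishes\\ in Diverse Markets with Many Large Schools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knipe and Ortega showed that an efficient improvement over Deferred Acceptance (DA) with an inclusion-minimal set of blocking pairs may have to help two students when all but one could be helped. We show that this conflict fades when schools are large. The $n$ students are drawn independently from a distribution that may correlate preferences and priorities but satisfies a diversity condition. As the number and the size of schools both grow, every efficient improvement over DA leaves only $o(n)$ instances of \emph{unjustified} envy, with high probability. Its number of blocking pairs is thus determined, up to $o(n)$, by its sum of ranks, and a setwise minimally unstable mechanism can come within $o(n)$ students of the largest improvement.

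With a fixed number of schools and full support, the loss is at most one school's quota plus a term bounded in probability. A polynomial-time algorithm then reaches any feasible number of beneficiaries with the fewest blocking pairs possible among efficient improvements, again up to such a term. In the same setting, for almost all capacities, Efficiency-Adjusted DA with full consent is doubly dominated with high probability if and only if at least three schools are over-demanded. In that case a setwise minimally unstable matching improves linearly more students with linearly fewer blocking pairs.
\end{abstract}

\section{Introduction}\label{sec:intro}

The student-proposing Deferred Acceptance algorithm (DA) respects every priority, but it can leave many students in schools that they would gladly exchange \citep{apr2009}. An authority that carries out such exchanges must violate some priorities, and it usually has many efficient outcomes to choose from. The standard choice is Efficiency-Adjusted Deferred Acceptance (EADA, \citealt{kesten2010}). One argument in its favour is that it is \emph{setwise minimally unstable}: no efficient matching has a strictly smaller set of blocking pairs.

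\citet{ko2025} showed that this property can be very costly. In some problems, every setwise minimally unstable efficient improvement over DA benefits two of the $n$ students, although $n-1$ could benefit. They also gave a seven-student problem in which EADA is \emph{doubly dominated}, meaning that another efficient improvement helps more students and has fewer blocking pairs. They left open whether some mechanism outperforms EADA consistently, and how hard such mechanisms are to compute. All schools in their examples have a single seat.

In this paper we address these questions for markets in which schools have many seats. Students are drawn independently, and their preferences and priorities may be correlated. We consider two settings. In a \emph{diverse} market the number of schools $m$ is arbitrary, every pair of schools is ranked first and second by a fair share of students with all combinations of priorities, and no school attracts a disproportionate share of applications. In a \emph{full-support} market $m$ is fixed, quotas grow with $n$, and every triple of top choices occurs with all combinations of priorities.

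Our central finding is that efficient improvements leave priorities almost no role in deciding which envy is justified (Theorem~\ref{thm:envy}). Under DA, no envy is justified. Under \emph{every} efficient improvement over DA in a diverse market, all instances of envy are justified except for a number whose worst case has expectation
\[
O\!\left(n\Big(\frac1m+\frac{\ln^2\bar q}{\bar q}\Big)\right),\qquad \bar q=\frac nm .
\]
With full support, unjustified envy is bounded in probability outside a single school. Up to these errors, counting blocking pairs amounts to adding up ranks, and comparing them by inclusion amounts to comparing matchings in the Pareto sense.

Two consequences follow. First, setwise minimal instability asks for little beyond efficiency (Theorem~\ref{thm:setwise}). Its expected cost in beneficiaries is $o(n)$ in diverse markets with $m,\bar q\to\infty$, and it costs essentially at most one school's quota under full support. Second, the frontier between beneficiaries and blocking pairs becomes tractable. An algorithm that is polynomial in $n$ and $m$ traces it with an additive error that is bounded in probability under full support (Theorem~\ref{thm:frontier}).

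EADA's own shortfall, however, persists. For every full-support distribution and almost all capacities, EADA is doubly dominated by linear margins, with high probability, as soon as three schools are over-demanded. The dominating matching can itself be chosen setwise minimally unstable. With at most two over-demanded schools, EADA is instead optimal on both counts (Theorem~\ref{thm:eada}). In some full-support markets it loses a factor of order $m$ on both counts at once (Theorem~\ref{thm:size}). Minimal instability therefore does not account for the students whom EADA leaves behind in these markets.

\paragraph{Outline.} Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:results} contains the results and their proofs. Section~\ref{sec:conclusion} closes with their limits.

\section{Related Literature}\label{sec:lit}

\paragraph{Minimal Instability.} Comparisons of justified envy by set inclusion have been used to support Top Trading Cycles (TTC) among strategy-proof efficient mechanisms with unit quotas \citep{acprt2020}, and to support EADA \citep{de2021,tz2021,ks2020}. \citet{de2021} also show that no improvement over DA always minimises the number of blocking pairs among all efficient matchings. The closest paper to this one is \citet{ko2025}, from which we take the questions and the notion of double domination. Their impossibility theorem is a worst-case statement, and our results do not contradict it. \citet{hamdan2026} shows that, in the worst case, efficiency requires priority violations of nearly maximal size. We find that such violations are typical of efficient improvements, at almost every school.

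\paragraph{Alternatives to EADA.} We rely on the description of EADA through under-demanded schools given by \citet{ty2014}. \citet{oa2026} propose improvements that override only the priorities of beneficiaries and of unimprovable students, and they solve assignment problems to enlarge the set of beneficiaries. Their outcomes need not be efficient. Our algorithm also uses assignment problems, but it always returns an efficient matching and comes with a guarantee on its blocking pairs.

\paragraph{Large Markets.} \citet{ozaz2024} prove that, in random markets with unit or constant quotas, all efficient improvements over DA help almost every student. Theorems~\ref{thm:eada} and~\ref{thm:size} show that efficient improvements are no longer equivalent when quotas grow. \citet{ct2026} establish an irrelevance of priorities for TTC in one-to-one uniform markets, where envy is justified with probability tending to one half. Theorem~\ref{thm:envy} is similar in spirit, but it concerns large schools, allows correlation, and covers all efficient improvements simultaneously. Our full-support setting and our use of cutoffs follow \citet{al2016}. In that model, \citet{ll2021} describe how TTC admits students to one school through their priority at another, which is the force behind Theorem~\ref{thm:envy} as well.

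\section{Model}\label{sec:model}

A problem $P$ has a set $I$ of $n$ students and a set $S$ of $m\ge2$ schools. School $s$ has $q_s\geq1$ seats and a strict priority order. Student $i$ has a strict preference $\succ_i$ over $S\cup\{s_\emptyset\}$, where $s_\emptyset$ means being unassigned and has unlimited capacity. She is an \emph{applicant} of $s$ if $s\succ_i s_\emptyset$. We write $\rk_i(s)$ for the position of $s$ in her ranking, and $\mu_i$ for her assignment in a matching $\mu$.

Student $i$ \emph{desires} $s$ if $s\succ_i\mu_i$. The pair $(i,s)$ is then a \emph{blocking pair} if $s$ admits someone with lower priority than $i$, and an instance of \emph{unjustified envy} otherwise. Let $B(\mu)$ and $N(\mu)$ be the sets of such pairs. When nobody is assigned below $s_\emptyset$,
\begin{equation}\label{eq:identity}
|B(\mu)|=\sum_{i\in I}\big(\rk_i(\mu_i)-1\big)-|N(\mu)|.
\end{equation}

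\paragraph{Improvements.} Let $\da$ be the student-optimal stable matching \citep{gs1962}. An \emph{improvement} is a matching that every student weakly prefers to $\da$. Its set of \emph{beneficiaries} is $\cI(\mu)=\{i:\mu_i\succ_i\da_i\}$, and $\cI^*(P)$ is the largest number of beneficiaries of any improvement. Efficiency always means Pareto efficiency for students.

A \emph{trading cycle} is a cyclic sequence of students at distinct schools, each of whom desires the school of the next. We use the following standard facts \citep[see][]{ty2014}. Desired schools are full under $\da$, so every improvement assigns to each school, and to $s_\emptyset$, as many students as $\da$ does. An improvement is efficient if and only if it has no trading cycle. Executing trading cycles turns any improvement into an efficient one without hurting anybody.

\begin{definition}
An efficient matching $\mu$ is \emph{setwise minimally unstable} if no efficient matching $\nu$ has $B(\nu)\subsetneq B(\mu)$. A mechanism has this property if all its outcomes do.
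\end{definition}

The competitor $\nu$ is not required to be an improvement.

\paragraph{EADA.} Throughout, EADA means EADA with full consent. \citet{ty2014} show that it is computed as follows. Round~1 runs DA. After each round, the schools that no remaining student desires are removed, and their students are settled there; unassigned students are settled after round~1. The next round runs DA on the remaining schools and students. No student's assignment worsens from one round to the next, and every round after the first removes at least one school. In particular, a settled student desires only schools that are removed strictly later than her own.

\paragraph{Random Markets.} A student's type consists of her ranking and a score $\sigma_s\in[0,1]$ at each school. Higher scores give higher priority, and ties have probability zero. The $n$ types are independent draws from a common distribution. Put $\bar q=n/m$.

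\begin{definition}\label{def:diverse}
Let $0<\gamma\le1\le L$. A market is \emph{$(\gamma,L)$-diverse} if, for all distinct schools $a,b$ and all intervals $J,J'\subseteq[0,1]$:
\begin{itemize}
\item[(D1)] $\Pr(\text{the ranking begins }a,b;\ \sigma_a\in J;\ \sigma_b\in J')\ge\gamma|J||J'|/m^2$;
\item[(D2)] $\Pr(\text{the student is an applicant of }a;\ \sigma_a\in J)\le L|J|/m$;
\item[(D3)] $q_a\ge\gamma\bar q$.
\end{itemize}
\end{definition}

One example has lists of a fixed length of at least two, drawn from a logit model with bounded weight ratios, together with independent lotteries and quotas of order $\bar q$. Its constants do not depend on $m$ or $n$. Limits along diverse markets always keep $\gamma$ and $L$ fixed.

\begin{definition}\label{def:full}
A sequence of markets with $n\to\infty$ has \emph{full support} if $S$ and the type distribution are fixed, $q_s/n\to\kappa_s>0$ for every school, each score is uniformly distributed, and the following holds for some $\gamma>0$. Take any sequence of two or three distinct options that starts with a school, and an interval for each school in it. Then the probability that the ranking begins with this sequence and the scores lie in these intervals is at least $\gamma$ times the product of their lengths.
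\end{definition}

Uniform scores simply express priorities as percentiles. Neither definition requires scores to be independent of each other or of preferences. An event holds \emph{with high probability} if its probability tends to one. We write $O_p(1)$ for a quantity that is bounded in probability, and $o_p(1)$ for one that tends to zero in probability.

\section{Efficient Improvements with Large Schools}\label{sec:results}

How much envy can an efficient improvement leave unjustified? Define
\[
U(P)=\max\{|N(\mu)|:\mu\text{ is an efficient improvement in }P\}.
\]

Call a student \emph{safe} at $b$ if she is one of its $q_b$ highest-priority applicants. An \emph{$(a,b)$-witness} ranks $a$ first, ranks $b$ second, and is safe at $b$. DA never rejects her from $b$, so
\begin{equation}\label{eq:witness}
\text{every improvement assigns every $(a,b)$-witness to $a$ or to $b$.}
\end{equation}
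Let $K=K(P)$ be the least integer such that, for all distinct schools $a,b$, the $K$ lowest-priority applicants of $a$ include an $(a,b)$-witness. Set $K=\infty$ if there is no such integer. When $K$ is finite, a school is \emph{selective} in $\mu$ if it admits none of its $K$ lowest-priority applicants.

\begin{theorem}\label{thm:envy}
\leavevmode
\begin{itemize}
\item[(a)] There is a constant $C=C(\gamma,L)$ such that every $(\gamma,L)$-diverse market with $\bar q\ge2$ satisfies
\[
\E\,U(P)\le C\,(\bar q+m\ln^2\bar q).
\]
\item[(b)] If $K<\infty$, every efficient improvement $\mu$ has at most one selective school. All students at that school rank it first, and every other school appears in fewer than $K$ pairs of $N(\mu)$. Under full support, $K=O_p(1)$.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with (b), which contains the main idea.

\emph{At Most One Selective School.} Let $a$ be selective and let $b\neq a$. By \eqref{eq:witness}, some $(a,b)$-witness is at $b$ and desires $a$. Efficiency then implies that nobody at $a$ desires $b$. Since $b$ was arbitrary, all students at $a$ rank it first. If $b$ were selective too, a $(b,a)$-witness would be at $a$, which is impossible. Finally, a student with unjustified envy has lower priority than everyone at the desired school. At a school that is not selective, fewer than $K$ applicants are in this position.

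Under full support, fix $0<h<\min\{1,\min_s\kappa_s\}$. With high probability, every applicant of every school $b$ with $\sigma_b\ge1-h$ is safe there. Fix $t>0$. The probability that no student has a ranking beginning $a,b$, with $\sigma_a\le t/n$ and $\sigma_b\ge1-h$, is at most $e^{-\gamma ht}$. The number of students with $\sigma_a\le t/n$ has mean $t$. Hence
\[
\limsup_{n\to\infty}\Pr(K>t^2)\le m^2e^{-\gamma ht}+m/t,
\]
which proves (b).

In (a), most pairs of schools may have no witness at all, so we use longer cycles. Implicit constants below depend only on $\gamma$ and $L$.

\emph{Schools with High Cutoffs Form an Acyclic Set.} Put $h=\gamma/(2L)$. Call $b$ \emph{crowded} if more than $q_b$ of its applicants have $\sigma_b\ge1-h$. By (D2), their number is binomial with mean at most $\gamma\bar q/2$. By (D3) and Chebyshev's inequality, $b$ is crowded with probability at most $2/(\gamma\bar q)$. The number $Z$ of crowded schools thus satisfies $\E Z\le2m/(\gamma\bar q)$.

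For $\theta\in(0,1]$, define a digraph $\Gamma_\theta$ on $S$. It has an edge $b\to a$ if some student's ranking begins $a,b$ and her scores satisfy $\sigma_a\le\theta$ and $\sigma_b\ge1-h$. Let $\alpha_\theta$ be the largest size of a set of schools that induces no directed cycle.

Fix an efficient improvement $\mu$. Let $\underline\sigma_s$ be the lowest score admitted to $s$ if somebody desires $s$, and $0$ otherwise. Suppose that $b\to a$ is an edge, $b$ is not crowded, and $\underline\sigma_a>\theta$. The student who defines the edge is an $(a,b)$-witness and is not at $a$. She is therefore at $b$ and desires $a$. A directed cycle among uncrowded schools with $\underline\sigma_s>\theta$ would thus give a trading cycle. It follows that
\begin{equation}\label{eq:acyclic}
|\{s:\underline\sigma_s>\theta\}|\le\alpha_\theta+Z.
\end{equation}

\emph{Acyclic Sets Are Small.} Let $\rho=\gamma h\theta\bar q$ and suppose that $\rho\ge1$. If $\alpha_\theta\ge2t$, a topological order gives two disjoint sets of $t$ schools with no edge from the second to the first. For two fixed sets, each student creates such an edge with probability at least $t^2\gamma h\theta/m^2$, by (D1). Therefore
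\[
\Pr(\alpha_\theta\ge2t)\le(em/t)^{2t}\exp(-\rho t^2/m).
\]
Let $t_0=4m\ln(e\rho)/\rho$. For $t\ge t_0$ we have $em/t\le e\rho$ and $\rho t/m\ge4\ln(e\rho)$, so the bound is at most $e^{-2t}$. Summing over $t$ gives $\E\lfloor\alpha_\theta/2\rfloor\le t_0+1$, and so
\begin{equation}\label{eq:alpha}
\E\,\alpha_\theta\le 8m\ln(e\rho)/\rho+3.
\end{equation}

\emph{Summing over Cutoffs.} If $\gamma h\bar q<1$, we bound $U(P)$ by the total number of applications, whose mean is at most $Ln=O(m)$. Otherwise put $\theta_j=2^{-j}$ and $\rho_j=\gamma h\theta_j\bar q$, and let $j^*$ be the largest index with $\rho_{j^*}\ge1$. Let $X_s(\theta)$ count the applicants of $s$ with score at most $\theta$. By (D2), $X_s(2\theta_j)$ is binomial with mean at most $\lambda_j=2L\theta_j\bar q=O(\rho_j)$.

School $s$ appears in at most $X_s(\underline\sigma_s)$ pairs of $N(\mu)$. Either $\underline\sigma_s\le\theta_{j^*}$, or $\theta_j<\underline\sigma_s\le2\theta_j$ for some $1\le j\le j^*$. Using \eqref{eq:acyclic}, we obtain
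\[
|N(\mu)|\le\sum_sX_s(\theta_{j^*})+\sum_{j=1}^{j^*}\Big[2\lambda_j(\alpha_{\theta_j}+Z)+\sum_s\big(X_s(2\theta_j)-2\lambda_j\big)^+\Big].
\]
The right side does not depend on $\mu$, so it bounds $U(P)$. Its first sum has mean $O(m)$, because $\rho_{j^*}<2$. A binomial variable $X$ with mean at most $\lambda$ satisfies $(X-2\lambda)^+\le(X-\E X)^2/(4\lambda)$, so $\E(X-2\lambda)^+\le1/4$. By \eqref{eq:alpha} and the bound on $\E Z$, the $j$th bracket therefore has mean $O(m\ln(e\rho_j)+\rho_j)$. Since $j^*\le\log_2\bar q$ and $\sum_{j\ge1}\rho_j\le\bar q$, part (a) follows.
\end{proof}

We make three comments. First, total envy is of order $n$ whenever a fixed share of students miss their first choice. In diverse markets of this kind with $m,\bar q\to\infty$, the justified share of envy tends to one in probability, uniformly over efficient improvements.

Second, the exceptional school cannot be dispensed with. If only one school is desired under DA, then DA is efficient and all envy towards that school is unjustified.

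Third, the proof uses dominance over DA only through \eqref{eq:witness}. The theorem thus extends to all efficient matchings that give each safe student her safe school or a better one.

\subsection{A General Possibility Result}

When a student is moved to a worse school, she comes to desire the school she left. Her envy is almost always justified, so the move creates a new blocking pair. This leaves little room to shrink the set of blocking pairs of an efficient improvement. Put
\[
\Delta(P)=\min\Big\{U(P),\ \max_s q_s+mK(P)\Big\}.
\]

\begin{theorem}\label{thm:setwise}
In any problem $P$, let $\mu$ be an efficient improvement and let $\nu$ be an efficient matching with $B(\nu)\subseteq B(\mu)$. Then $\nu$ is an improvement, and at most $\Delta(P)$ students prefer $\mu$ to $\nu$. In particular, some setwise minimally unstable efficient improvement $\nu$ satisfies
\[
B(\nu)\subseteq B(\mu)\qquad\text{and}\qquad|\cI(\nu)|\ge|\cI(\mu)|-\Delta(P).
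\]
\end{theorem}

\begin{proof}
\emph{Dominance over DA.} Let $W$ be the set of students who prefer $\da$ to $\nu$. Take $i\in W$ and put $s=\da_i$. Since $\nu$ is efficient and $i$ desires $s$, the option $s$ is a school that is full in $\nu$. Student $i$ does not desire $s$ in $\mu$, so $(i,s)\notin B(\nu)$. All students at $s$ in $\nu$ therefore outrank $i$.

At least one of them, say $f(i)$, is not at $s$ in $\da$. Stability of $\da$ implies that $f(i)$ prefers her DA school to $s$, so $f(i)\in W$. If $W$ is nonempty, the map $f:W\to W$ has a cycle. Giving each $i$ on it the seat $\nu_{f(i)}=\da_i$ would Pareto-improve $\nu$. Hence $W$ is empty.

\emph{Counting the Losers.} If $\mu_i\succ_i\nu_i$, then $i$ desires $\mu_i$ in $\nu$. The pair $(i,\mu_i)$ is not in $B(\mu)$, so
\begin{equation}\label{eq:losers}
\mu_i\succ_i\nu_i\quad\Longrightarrow\quad(i,\mu_i)\in N(\nu).
\end{equation}
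There are thus at most $U(P)$ such students. If $K$ is finite, Theorem~\ref{thm:envy}(b) shows that at most $\max_sq_s$ of them come from the selective school of $\nu$, and fewer than $K$ from each other school.

For the last claim, choose $\nu$ with $B(\nu)$ inclusion-minimal among the efficient matchings with $B(\nu)\subseteq B(\mu)$. This matching is setwise minimally unstable. Every beneficiary of $\mu$ who is not worse off in $\nu$ remains a beneficiary.
\end{proof}

Applying the theorem to an efficient improvement with $\cI^*(P)$ beneficiaries gives the following counterpart of the impossibility result of \citet{ko2025}.

\begin{corollary}\label{cor:possible}
There is a setwise minimally unstable mechanism that, in every problem, selects an efficient improvement with at least $\cI^*(P)-\Delta(P)$ beneficiaries. In diverse markets with $m,\bar q\to\infty$, its expected shortfall is $o(n)$. Under full support, its shortfall is at most $\max_sq_s+O_p(1)$.
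\end{corollary}

\subsection{Computing the Frontier}

We turn to cardinal comparisons. For $0\le k\le\cI^*(P)$, let $\beta(k)$ be the fewest blocking pairs of any efficient improvement with at least $k$ beneficiaries. In general, whether a pair blocks depends on who else is admitted. Identity~\eqref{eq:identity} and Theorem~\ref{thm:envy} let us replace this count by a cost that is additive across students. Let $\ell$ be the largest number of schools acceptable to any student.

\begin{theorem}\label{thm:frontier}
There is an algorithm, polynomial in $n$ and $m$, that takes any problem $P$ and any $k\le\cI^*(P)$ and returns an efficient improvement $\mu$ with
\[
|\cI(\mu)|\ge k\qquad\text{and}\qquad|B(\mu)|\le\beta(k)+\min\{U(P),mK(P)\}+m\ell.
\]
Uniformly in $k$, the error is $O_p(1)$ under full support. Its expectation is $o(n)$ in diverse markets with bounded $\ell$ and $m,\bar q\to\infty$.
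\end{theorem}

\begin{proof}
\emph{The Programs.} We consider $mn+1$ assignment programs. In the \emph{basic} program, all improvements are feasible, and a student's cost is the number of schools she desires. There is one further program for each school $s$ and student $j$. It allows only those improvements in which every student at $s$ ranks $s$ first and has priority there at least as high as $j$. Its costs are the same, except that $s$ is not counted for students whose priority at $s$ is below that of $j$. In every program, the total cost of a feasible matching is at least its number of blocking pairs.

\emph{Rounding.} The number of students at each option is fixed by $\da$. The feasible matchings of a program are thus the vertices of a transportation polytope $Q$ with some forbidden cells. Add the linear constraint that at least $k$ students benefit. If the result is nonempty, compute a vertex $x$ of minimum cost.

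Either $x$ is a vertex of $Q$, which we keep, or it lies on an edge of $Q$. In the latter case we round along the edge, as is standard in budgeted optimisation \citep[see, e.g.,][]{bbgs2011}. The two endpoints differ along a single cycle. This cycle reassigns at most $m$ students, since unassigned students cannot move. One endpoint has at least $k$ beneficiaries, and its cost exceeds that of $x$ by at most $m\ell$.

Next, execute trading cycles until none is left. This raises no student's cost and removes no beneficiary. It also preserves feasibility in program $(s,j)$, because nobody at $s$ desires another school and so no cycle passes through $s$. Among the matchings obtained from all programs, return one with the fewest blocking pairs.

\emph{The Guarantee.} Let $\mu^*$ attain $\beta(k)$. Its cost in the basic program is $\beta(k)+|N(\mu^*)|\le\beta(k)+U(P)$. Suppose that $K$ is finite. If $\mu^*$ has no selective school, this cost is also at most $\beta(k)+mK$. Otherwise let $s$ be its selective school, which is desired by a witness and hence full, and let $j$ be the lowest-priority student there. By Theorem~\ref{thm:envy}(b), $\mu^*$ is feasible in program $(s,j)$ and has cost at most $\beta(k)+mK$. This proves the inequality. The asymptotic claims follow from Theorem~\ref{thm:envy}.
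\end{proof}

\subsection{When EADA Is Doubly Dominated}

We now assume full support and ask where EADA lies relative to the frontier. We use the multivariate Glivenko--Cantelli theorem throughout: the share of students with a given ranking and with scores in a given box converges to its probability, uniformly over boxes. Uniformity allows the boxes to depend on the sample.

For $p\in[0,1]^S$, let $d(p)$ be a student's favourite option among $s_\emptyset$ and the schools with $\sigma_s\ge p_s$. Put $D_s(p)=\Pr(d(p)=s)$. The function $D$ is Lipschitz because scores are uniform. The vector $p$ \emph{clears the market} if $D_s(p)\le\kappa_s$ for all $s$, with equality when $p_s>0$.

In a round of EADA, define the \emph{cutoff} of a school as its lowest admitted score if a remaining student desires it, and as $0$ otherwise. By stability, every remaining student receives her demand at that round's cutoffs. Let $\hat p$ and $r$ be the cutoffs in rounds~1 and~2. We have $r\le\hat p$, since anyone who moves to a school in round~2 desired it in round~1.

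As in \citet{al2016}, $\hat p$ converges in probability to the unique clearing vector. We recall the argument. The vector $\hat p$ satisfies the clearing conditions up to $o_p(1)$, so by compactness it suffices to prove uniqueness. Suppose that $p$ and $p'$ both clear the market and that $A=\{s:p_s>p'_s\}$ is nonempty. Everyone who demands a school in $A$ at $p$ also does so at $p'$. They are joined by a positive mass of students whose only acceptable school is in $A$. Demand for $A$ at $p'$ then exceeds its capacity, a contradiction.

From now on $p$ is the clearing vector. A school is \emph{over-demanded} if $p_s>0$, and $O$ denotes the set of such schools. Note that $p_s<1$ for every $s$, since capacities are positive.

\begin{theorem}\label{thm:eada}
Fix a full-support type distribution. For Lebesgue-almost every capacity vector $\kappa$, the following hold.
\begin{itemize}
\item[(a)] If $|O|\ge3$, there is $\delta>0$ such that, with high probability, some setwise minimally unstable efficient improvement has at least $\delta n$ more beneficiaries than EADA, at least $\delta n$ fewer blocking pairs, and a sum of ranks lower by at least $\delta n$.
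\item[(b)] If $|O|\le2$, then with high probability EADA has both the most beneficiaries and the fewest blocking pairs among efficient improvements.
\end{itemize}
\end{theorem}

Some capacities must be excluded because, in a perfectly symmetric market, all cutoffs can fall to nearly zero together in round~2. The next lemma shows that this is exceptional.

\begin{lemma}\label{lem:generic}
For almost every $\kappa$, with high probability the schools desired under DA are exactly those in $O$. If also $|O|\ge3$, there is $\varepsilon>0$ such that, with high probability, at least two schools have $r_s\ge\varepsilon$.
\end{lemma}

\begin{proof}
There are finitely many possibilities for $O$, so fix one. We identify vectors in $[0,1]^O$ with their extensions by zero. If $D_s(p)=\kappa_s$ for some $s\notin O$, then $(\kappa_O,\kappa_s)$ lies in a Lipschitz image of $[0,1]^O$ in $\mathbb R^{|O|+1}$, which is a null set. For all other $\kappa$, with high probability the schools outside $O$ have vacancies under DA, while those in $O$ have positive cutoffs. This proves the first claim.

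For $s\in O$ and $x,y\in[0,1]^O$, define the continuous function
\[
H_s(x,y)=\Pr\big(d(x)=s\big)-\Pr\big(d(x)\in O,\ d(y)=s\big).
\]
The students in round~2 are those whom DA assigns to $O$, and each $s\in O$ is full in both rounds. Hence $H(p,r)\to0$ in probability. Write $\mathbf 1_a$ for the unit vector of school $a$, and call $x\in(0,1)^O$ \emph{$a$-degenerate} if $H(x,t\mathbf 1_a)=0$ for some $t\in[0,1]$. If $p$ is not $a$-degenerate for any $a\in O$, the compact zero set of $H(p,\cdot)$ is at a positive distance from the coordinate axes. The second claim then follows.

It remains to show that degeneracy is rare. Fix $a\in O$ and two other schools $b,c\in O$. For $s\neq a$, the value $H_s(x,t\mathbf 1_a)$ is nonincreasing in $t$. Now raise $x_b$, keeping $y$ and the other coordinates of $x$ fixed. This affects only students whose demand changes from $b$ to some other option $z$. Such a student's contribution to $H_b$ changes by
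\[
-1+\mathbb 1\{z\notin O,\ d(y)=b\}\le0,
\]
and her contribution to $H_c$ changes by
\[
\mathbb 1\{z=c\}+\mathbb 1\{z\notin O,\ d(y)=c\}\ge0 .
\]
By full support, a positive mass of them have $z=c$. Thus $H_b$ strictly decreases in $x_b$, and $H_c$ strictly increases.

Suppose that $x$ and $x'$ are $a$-degenerate, with parameters $t$ and $t'$, and differ only in that $x'_b>x_b$. Then $H_b(x',t\mathbf 1_a)<0$ forces $t'<t$, while $H_c(x',t\mathbf 1_a)>0$ forces $t'>t$. So every line parallel to $\mathbf 1_b$ contains at most one $a$-degenerate point. The set of these points is relatively closed, and it is null by Fubini's theorem. Finally, $\kappa_O=D_O(p)$, and the Lipschitz map $D_O$ sends null sets to null sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eada}]
Take $\kappa$ as in Lemma~\ref{lem:generic}. All statements below hold with high probability, and the positive constants in $\Omega(\cdot)$ depend only on $\kappa$ and the distribution.

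For (a), choose two schools $a,b$ with $r_a,r_b\ge\varepsilon$, labelled so that EADA removes $a$ no later than $b$. Choose a school $c\in O$ that is removed after round~2. Both $a$ and $b$ are removed strictly later than $c$. The cutoffs $\hat p_a,\hat p_b,\hat p_c$ are bounded away from $0$ and $1$.

\emph{Two Cutoffs Fall by a Constant.} Consider the $\Omega(n)$ students whose ranking begins $c,a$ and who have $\sigma_c<\hat p_c$ and $\sigma_a\ge\hat p_a$. They are at $a$ in round~1 and at $c$ from round~2 on. Those who replace them at $a$ have scores in $[r_a,\hat p_a)$. Since scores are uniform, $\hat p_a-r_a=\Omega(1)$.

Consider next the $\Omega(n)$ students whose ranking begins $a,b$ and who have $\sigma_a<r_a$ and $\sigma_b\ge\hat p_b$. They are at $b$ in rounds~1 and~2. They are still present in the round after which $a$ is removed, so they all end at $a$. Those who replace them at $b$ desired $b$ in round~2. If $e_b$ is the lowest score that EADA finally admits to $b$, it follows that $r_b-e_b=\Omega(1)$.

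The first family contains a student with $\sigma_c<\hat p_c/2$, who ends at $c$. The second contains one with $\sigma_a<r_a/2$, who ends at $a$. We call these two students the \emph{anchors}.

\emph{The Exchange.} Define two classes of students:
\begin{center}
\begin{tabular}{ccccccc}
\toprule
Class & Ranking begins & $\sigma_a$ & $\sigma_b$ & $\sigma_c$ & DA & EADA\\
\midrule
$T_1$ & $a,b,c$ & $(r_a/2,r_a)$ & $(e_b,r_b)$ & $(\hat p_c,1)$ & $c$ & $c$\\
$T_2$ & $a,c,b$ & $(r_a,\hat p_a)$ & $(\hat p_b,1)$ & $(\hat p_c/2,\hat p_c)$ & $b$ & $a$\\
\bottomrule
\end{tabular}
\end{center}
The last two columns are the demands at $\hat p$ and at $r$. The latter are final, because $c$ is removed after round~2 and $a$ is a first choice. All intervals have length $\Omega(1)$, so each class has at least $w=\lceil2\delta n\rceil$ members for some constant $\delta>0$. Starting from EADA, move $w$ members of $T_1$ to $a$ and $w$ members of $T_2$ to $c$. Call the result $\mu$.

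The moved members of $T_2$ remain beneficiaries, and those of $T_1$ become beneficiaries. So $\mu$ is an improvement with $w$ more beneficiaries than EADA. It is efficient, because every student still desires only schools removed strictly later than her own. Each exchange replaces the ranks $3$ and $1$ by $1$ and $2$, so the sum of ranks falls by $w$.

The anchors do not move, and every newcomer to $a$ or $c$ outranks the anchor there. No student who stays in place therefore gains a blocking pair. Each moved member of $T_1$ blocked with both $a$ and $b$ under EADA, and now blocks with no school. Each moved member of $T_2$ now blocks only with $a$. Thus $\mu$ has at least $w$ fewer blocking pairs than EADA.

\emph{Restoring Setwise Minimality.} By Theorem~\ref{thm:setwise}, there is a setwise minimally unstable efficient improvement $\nu$ with $B(\nu)\subseteq B(\mu)$. Call a student a \emph{loser} if she prefers $\mu$ to $\nu$. Part (a) follows once we show that the share of losers is $o_p(1)$.

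By \eqref{eq:losers} and Theorem~\ref{thm:envy}(b), fewer than $K=O_p(1)$ losers come from each school that is not selective in $\nu$. Suppose that $\nu$ has a selective school $s$. Let $u$ and $v$ be its lowest admitted scores in $\mu$ and $\nu$. By \eqref{eq:losers}, the losers from $s$ have scores in $[u,v)$. We may thus assume $v>u$, and it suffices to show that $v-u=o_p(1)$.

List the schools in the order in which EADA removes them, breaking ties arbitrarily. Let $g$ be the last and $g'$ the second to last. Neither is $c$. Under EADA, students at $g$ desire nothing. Students at $g'$ desire at most $g$, and they do not block with it, because the matching in their last round is stable and already gives $g$ its final students. These facts remain true in $\mu$, since the only possible newcomers to $g$ or $g'$ receive their first choice. There are two cases.

If $s\neq g$, consider the $(s,g)$-witnesses with $\sigma_s\in(u,v)$. They are at $g$ in $\nu$, but not in $\mu$. At least as many students leave $g$, and all who leave are losers. So there are fewer than $K$ such witnesses.

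If $s=g$, consider the $(g,g')$-witnesses with $\sigma_g\in(u,v)$. They are at $g'$ in $\nu$. They are not at $g'$ in $\mu$, where they would block with $g$. At least as many students leave $g'$. None of those who leave moves to $g$, since she would have a score of at least $v>u$ and would have blocked $\mu$. So they are all losers, and again there are fewer than $K$ such witnesses.

In both cases, $(u,v)$ contains the scores of only $O_p(1)$ witnesses of one kind. Applicants with scores above a fixed threshold $1-h$ are safe. By full support, every interval of any fixed positive length therefore contains the scores of $\Omega(n)$ witnesses of each kind. Hence $v-u=o_p(1)$, which proves (a).

\emph{At Most Two Over-Demanded Schools.} Only students assigned to $O$ can move in an improvement. If $|O|\le1$, DA is the only improvement. Let $O=\{a,b\}$. Under DA, let $A$ be the set of students at $a$ who desire $b$, and $A'$ the set of those at $b$ who desire $a$. Assume $0<|A|\le|A'|$; the other cases are symmetric or trivial.

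An efficient improvement moves all of $A$ to $b$ and any $|A|$ members of $A'$ to $a$. All such matchings have $2|A|$ beneficiaries. They also have the same blocking pairs at $b$, whose lowest-priority student is the lowest member of $A$. At $a$, count the students who desire $a$ under DA and rank weakly above its lowest newcomer. The number of blocking pairs at $a$ is this count minus $|A|$, so it is minimised by moving the highest-priority members of $A'$. That matching is stable and efficient in the problem of round~2. It is therefore the outcome of round~2, and of EADA.
\end{proof}

\subsection{How Much EADA Can Lose}

Theorem~\ref{thm:eada} does not say how large the margins are. They can be far larger than the one school allowed by Corollary~\ref{cor:possible}.

\begin{theorem}\label{thm:size}
For every $m\ge7$ and $\varepsilon>0$, there is a full-support sequence of markets with $m$ schools of a common quota $q$ in which, with high probability:
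\begin{itemize}
\item[(a)] EADA has at most $(2+\varepsilon)q$ beneficiaries and at least $(m-3-\varepsilon)q$ blocking pairs;
\item[(b)] some setwise minimally unstable efficient improvement has at least $(m-2-\varepsilon)q$ beneficiaries and at most $(3+\varepsilon)q$ blocking pairs.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The Market.} As in the first example of \citet{ko2025}, a short cycle obstructs a long one. Let $k=m-1$ and call the schools $s_0,\dots,s_k$. There are $m+1$ groups, with the following acceptable schools in order of preference:
\begin{center}
\begin{tabular}{ccccc}
\toprule
$G_0$ & $G_1$ & $G_j\ (2\le j<k)$ & $G_k$ & $G_*$\\
\midrule
$s_1,\,s_0$ & $s_0,\,s_2,\,s_1$ & $s_{j+1},\,s_j$ & $s_1,\,s_k$ & $s_1$\\
\bottomrule
\end{tabular}
\end{center}
Each school orders the groups and draws their scores uniformly from consecutive intervals of length $1/(m+1)$. School $s_j$ puts $G_j$ first, and the order at $s_1$ begins $G_1,G_*,G_0,G_k$. With probability $1-\zeta$, a student belongs to a uniformly chosen group. Otherwise she has a uniformly random ranking and independent uniform scores. This distribution has full support.

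Let $q=\lfloor(1-2\zeta)n/(m+1)\rfloor$, where $\zeta>0$ is small. With high probability each group has at least $q$ students. Keep $q$ of them as its members, and call all other students \emph{extra}. Their number is $z=O(\zeta q)$. Implicit constants depend only on $m$.

\emph{Execution of DA.} For $0\le j\le k$, at most $z$ members of $G_j$ are unassigned, since only extra students and other members of $G_j$ can outrank them at $s_j$. Suppose that an improvement places $w$ members of $G_k$ at $s_1$. Then at least $q-z-w$ members of $G_k$ are at $s_k$, which leaves at most $w+z$ seats for $G_{k-1}$. Continuing downwards,
\begin{equation}\label{eq:chain}
\text{at most $w+kz$ members of $G_j$ are at $s_{j+1}$, for $1\le j<k$.}
\end{equation}
Under DA, no member of $G_0$ or $G_k$ is at $s_1$, because all $q$ members of $G_*$ would then have to be there too. So $w=0$, and $G_0$ holds all but at most $z$ seats at $s_0$. Together with \eqref{eq:chain}, this places all but $O(z)$ members of each $G_j$ at $s_j$.

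\emph{Analysis of EADA.} We claim that EADA places only $O(z)$ members of $G_k$ at $s_1$. If it places any, let $t$ be the first round in which this happens. By stability, every member of $G_0$ who remains in round $t$ is at $s_1$. The others are unassigned, or were settled at $s_0$ after an earlier round.

In such an earlier round, no remaining student desired $s_0$, so no member of $G_1$ was at $s_1$. By \eqref{eq:chain} with $w=0$, only $O(z)$ members of $G_1$ were at $s_2$. Thus $G_1$ held all but $O(z)$ seats at $s_0$, and only $O(z)$ members of $G_0$ were settled there. It follows that $G_0$ holds all but $O(z)$ seats at $s_1$ in round $t$. It keeps them, which proves the claim.

By \eqref{eq:chain}, only $O(z)$ members of $G_2,\dots,G_k$ obtain their first choice. Unassigned students never benefit, so EADA has at most $2q+O(z)$ beneficiaries. Each of the $k-1$ schools $s_3,\dots,s_k,s_1$ is desired by at least $q-O(z)$ students. At most one of them is selective, so EADA has at least $(k-2)q-O(z)-mK$ blocking pairs.

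\emph{The Larger Improvement.} Starting from DA, execute $q-O(z)$ cycles that each move one member of $G_j$ to $s_{j+1}$ for every $1\le j<k$, and one member of $G_k$ to $s_1$. Complete the result to an efficient improvement. It has at least $kq-O(z)$ beneficiaries. Apart from $O(z)$ students, only members of $G_0$, $G_1$ and $G_*$ can desire a school, and each desires at most one. There are thus at most $3q+O(z)$ blocking pairs.

Theorem~\ref{thm:setwise} now gives a setwise minimally unstable efficient improvement with no more blocking pairs and at least $(k-1)q-O(z)-mK$ beneficiaries. Since $K=O_p(1)$, taking $\zeta$ small enough completes the proof.
\end{proof}

For beneficiaries, a factor of order $m$ is the worst possible. A largest improvement splits into trading cycles of at most $m$ students each, and an efficient improvement must benefit at least one student in each of them. Hence $\cI^*(P)\le m|\cI(\mu)|$ for every efficient improvement $\mu$.

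\section{Conclusion}\label{sec:conclusion}

In diverse markets with many large schools, any efficient improvement over DA makes almost every school admit a student from near the bottom of its priority order. Blocking pairs then essentially measure ranks, and setwise minimal instability can be had at the cost of a vanishing share of the students. Under full support and generic capacities, three over-demanded schools are enough for another setwise minimally unstable matching to beat EADA on both beneficiaries and blocking pairs.

These conclusions have limits. We take reported preferences as given and assume that all priorities may be waived. The exchanges in Theorem~\ref{thm:eada} hurt some students relative to EADA, and we do not claim that they preserve its incentives to consent. Theorem~\ref{thm:setwise} proves that a suitable setwise minimal matching exists, but gives no fast way to find it. Our assumptions also exclude perfectly correlated priorities. Finally, the results concern blocking pairs. Measures that record how many students overtake each envious applicant, or by how much, remain sensitive to priorities, and may be more informative when schools are large.

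\end{document}
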